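# With Hidden Neurons, the Descent Inequality Decides Which Retrieval Maps Have a Constant-Metric Energy

Claude

*Autonomous unpublished manuscript*

## Abstract

A retrieval map is *admissible* when it takes concave–convex steps on an energy in a constant metric. This property is rigid, and it fails for attention and for several published Hopfield networks. We determine how much of the constraint remains when the network has hidden neurons. Let $T$ be any self-map of a bounded set in $\mathbb R^d$. A *lift* of $T$ is an admissible map, with energy bounded below, whose visible neurons reproduce every orbit of $T$ when the hidden neurons start at zero. The reproduction must be exact, step for step and for all time. We prove that $T$ has a lift if and only if the sums of squared step lengths along its orbits are uniformly bounded. The usual descent inequality is therefore the only constraint. In that case $26d+144$ hidden neurons suffice, and some maps need $d$. The lift can be chosen continuous when $T$ is uniformly continuous, and Lipschitz when $T$ is Lipschitz. It follows that bounded energies that descend in a uniformly positive state-dependent metric can be traded for constant-metric ones. So can any continuous strict Lyapunov function of a $C^1$ map on a compact set with hyperbolic fixed points. The potential of the lift is a general convex function, not a finite log-sum-exp.

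## 1 Introduction

A Hopfield network answers a query $\mathbf x\in\mathbb R^d$ by iterating a retrieval map $T$, and an energy certifies that the iteration makes progress (Hopfield, 1982). In the modern network of Ramsauer et al. (2021), $T$ is the gradient of a convex potential. Each step is then a concave–convex step (Yuille & Rangarajan, 2003), and it lowers the energy by at least half its squared length. We call this bound the *descent inequality*.

Anonymous (2027) call such maps admissible, allowing any constant metric, and show that the property is restrictive. A non-real or negative Jacobian eigenvalue on an open set rules it out. Of the 32 published maps that they examine, eight fail and six have an energy of another kind, often in a state-dependent metric. They repair the adaptive network of Wang et al. (2026) by changing its gate and its readout. The repaired map needs many more iterations, and they ask whether preconditioning can remove that cost.

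These obstructions concern the neurons that carry the query, whereas associative memories often have hidden neurons as well (Krotov & Hopfield, 2021). For binary states, hidden neurons let a symmetric network simulate any convergent asymmetric one (Orponen, 1996; Šíma et al., 2000; Šíma & Orponen, 2003). Those proofs use a clock that outlasts the longest computation, which is finite because the state space is finite. A continuum of queries offers no such bound. A query near a basin boundary can wait arbitrarily long and then move far, and an orbit can oscillate forever with shrinking amplitude. This leads to two questions. *Which maps can the visible neurons of an admissible network follow? Is anything lost by requiring a constant metric?*

Section 3 answers the first question for every self-map of a bounded set. If the energy is bounded below, the descent inequality bounds the sum of squared steps, uniformly over the queries. We prove that this necessary condition is sufficient. The result needs no assumption on the score, the readout or the Jacobian, and it does not even need continuity. Section 4 applies it to the second question. Section 5 applies it to the iteration cost of the adaptive network.

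**Contributions.**

1. We prove that a self-map of a bounded set has a lift exactly when its squared steps are uniformly summable. The lift uses $26d+144$ hidden neurons, and it can be chosen Lipschitz when the map is (Theorem 1). Some maps need $d$ hidden neurons (Proposition 1).
2. Given a bounded function that satisfies the descent inequality, we build a lift whose energy approaches a multiple of that function along every orbit (Theorem 2).
3. We obtain lifts from bounded energies that descend in uniformly positive state-dependent metrics, and from Fenchel–Young energies with a strongly convex part (Corollary 1). For $C^1$ maps on compact sets with hyperbolic fixed points, any continuous strict Lyapunov function suffices (Corollary 2).
4. For the adaptive score with a positive non-increasing gate, a preconditioned readout retrieves in one step at low temperature and satisfies the descent inequality. Its lift does the same in a constant metric (Proposition 2).

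## 2 Setting: hidden neurons and what "has a lift" means

**Retrieval maps.** Throughout, $X\subset\mathbb R^d$ is non-empty and bounded, and $T:X\to X$ is any map. We write $\mathbf x_n=T^n(\mathbf x)$ and

$$Q(T):=\sup_{\mathbf x\in X}\ \sum_{n\ge0}\|\mathbf x_{n+1}-\mathbf x_n\|^2 .$$

For a network that averages its stored patterns, $X$ can be any bounded convex set that contains the patterns and the queries.

**Energies.** We use the definition of Anonymous (2027), on the whole space.

> **Definition 1: Admissible map**
>
> Let $G$ be symmetric positive definite. A map $F:\mathbb R^N\to\mathbb R^N$ is *$G$-admissible* if some convex $h:\mathbb R^N\to\mathbb R$ has $GF(\mathbf z)\in\partial h(\mathbf z)$ for all $\mathbf z$. Its energy is $E(\mathbf z)=\frac12\mathbf z^\top G\mathbf z-h(\mathbf z)$.

The subgradient inequality for $h$ gives the descent inequality

$$E(\mathbf z)-E(F\mathbf z)\ge\tfrac12\|F\mathbf z-\mathbf z\|_G^2. \tag{1}$$

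> **Definition 2: Lift**
>
> A *lift* of $T$ with $k$ hidden neurons is an admissible map $F$ on $\mathbb R^d\times\mathbb R^k$ with two properties. Its energy is bounded below. For every $\mathbf x\in X$ and every $n\ge0$, the first $d$ coordinates of $F^n(\mathbf x,\mathbf 0)$ equal $T^n(\mathbf x)$.

The definition allows no encoder, decoder, external input or slowdown. A single autonomous map must serve all queries at all times.

## 3 What an energy constrains when neurons are hidden

### 3.1 The converse of the descent inequality

> **Theorem 1: A map has a lift exactly when its squared steps are uniformly summable**
>
> Let $X\subset\mathbb R^d$ be bounded and let $T:X\to X$. The following are equivalent.
>
> (a) $Q(T)<\infty$.
>
> (b) Some bounded $V:X\to\mathbb R$ satisfies $V(\mathbf x)-V(T\mathbf x)\ge\|T\mathbf x-\mathbf x\|^2$ on $X$.
>
> (c) $T$ has a lift.
>
> (d) $T$ has a lift with $26d+144$ hidden neurons and a coercive energy, in a metric $G$ that depends only on $d$ and has condition number below $7$.
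>
> In (d), $F$ can be chosen continuous if $T$ is uniformly continuous, and Lipschitz if $T$ is Lipschitz. If $X$ lies in the ball of radius $r$ about the origin, these lifts satisfy $\sup_X E(\mathbf x,\mathbf 0)-\inf E\le C_d\,(Q(T)+r^2)$, where $C_d$ depends only on $d$.

*Proof sketch.* Summing (1) shows that (c) implies (a). For the converse we assign a lifted state and a value of $h$ to each query at each time. The next state prescribes a tangent plane there. A convex $h$ exists if all the assigned values lie on or above all these planes.

The hidden state has three main parts. A *clock* turns once every $P$ steps, at a slowly varying speed $u$ that dominates the visible step. It spends about $u^2$ of energy per step, so its total cost is finite under (a). A second copy of the orbit runs ahead at double speed and tells the clock when to accelerate.

*Labels* record the energy spent, so that the network does not return to its old state after a turn. They use a square-root scale. A turn moves them by about $\sqrt P\,u$, while the clock travels about $Pu$. The clock therefore dominates all other motion, and states with different clock phases satisfy the required inequality with a margin.

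States with the same phase have no such margin, and an asymmetric Jacobian causes a first-order error between them. Small oscillating *registers* cancel that error. Appendix A gives the proof.

When $F$ is continuous, $h$ is $C^1$ and $F=\mathrm{id}-G^{-1}\nabla E$. Theorem 1 thus also says that every Lipschitz iteration on a bounded set that satisfies (b) is a linear image of fixed-step gradient descent on a coercive function with Lipschitz gradient.

### 3.2 The lift can keep a given energy

The hidden neurons of Theorem 1 remember how much energy a query has spent. Two queries that retrieve the same memory may therefore end in different hidden states. A given function $V$ lets us remove this dependence.

> **Theorem 2: The lifted energy approaches a multiple of the given one**
>
> Let $V$ be as in Theorem 1(b). There are a lift as in Theorem 1(d), a constant $\tau_d>0$ and a continuous map $\Phi$ such that, for every query, $\mathbf z_n=F^n(\mathbf x,\mathbf 0)$ satisfies
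> $$E(\mathbf z_n)-\tau_dV(\mathbf x_n)\to0,\qquad \mathbf z_n-\big(\mathbf x_n,\Phi(\mathbf x_n,V(\mathbf x_n))\big)\to\mathbf 0 .$$
> If $T$ and $V$ are uniformly continuous, $F$ can be chosen continuous. All queries whose orbits converge to the same $\mathbf x^*\in X$ then converge to the same fixed point of $F$, whose energy is $\tau_dV(\mathbf x^*)$.

### 3.3 The number of hidden neurons has the right order

> **Proposition 1: Some maps need $d$ hidden neurons**
>
> The map $T(\mathbf x)=-\mathbf x/2$ on the closed unit ball has a lift, and each of its lifts has at least $d$ hidden neurons.

*Proof.* The map is a contraction, so $Q(T)<\infty$. Suppose that a lift has $k<d$ hidden neurons, and split $G$ into visible and hidden blocks. Some unit vector $\mathbf v$ has $G_{21}\mathbf v=\mathbf 0$. Monotonicity of $\partial h$ gives the contradiction

$$0\le(\mathbf v,\mathbf 0)^\top G\big(F(\mathbf v,\mathbf 0)-F(\mathbf 0,\mathbf 0)\big)=-\tfrac12\mathbf v^\top G_{11}\mathbf v<0.\qquad\square$$

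## 4 Which retrieval maps have a lift

Theorem 1 replaces a condition on Jacobians by a scalar inequality. We first apply it to energies outside Definition 1.

> **Corollary 1: Three other kinds of energy give a lift**
>
> A self-map $T$ of a bounded set $X$ has a lift in each of the following cases.
>
> (i) A bounded function drops by at least $\frac12\|T\mathbf x-\mathbf x\|^2_{G(\mathbf x)}$ at each step, where $G(\mathbf x)\succeq\alpha\mathbf I$ for one $\alpha>0$.
>
> (ii) $T$ is the concave–convex step of $\Psi-h$, where $h$ is convex, $\Psi$ is strongly convex and $\Psi-h$ is bounded on $X$.
>
> (iii) $X$ is the unit sphere and $T$ is the normalised network $\boldsymbol\Xi\mathbf p/\|\boldsymbol\Xi\mathbf p\|$ of Santos et al. (2025), where $\mathbf p=\mathrm{softmax}(\beta\boldsymbol\Xi^\top\mathbf x)$ and the convex hull of the patterns $\boldsymbol\Xi$ avoids the origin.

A fixed point is *hyperbolic* if the Jacobian there has no eigenvalue of modulus one. When all fixed points are hyperbolic, no rate of descent is needed.

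> **Corollary 2: With hyperbolic fixed points, any strict Lyapunov function gives a lift**
>
> Let $X$ be compact, let $T$ be $C^1$ near $X$, and let its fixed points in $X$ be hyperbolic. Suppose that a continuous $V$ has $V(T\mathbf x)<V(\mathbf x)$ whenever $T\mathbf x\ne\mathbf x$. Then $T$ has a Lipschitz lift.

The corollary applies to attention with unrelated keys and values whenever its hypotheses hold. Table 1 marks the boundary of Theorem 1. Anonymous (2027) give two certificates against admissibility, one from eigenvalues and one from periodic orbits. Only the second survives the addition of hidden neurons. The last row shows that convergence alone is not enough, and that Corollary 2 needs its hypothesis on the fixed points.

**Table 1: Maps on either side of Theorem 1.**

| Map | Lift | Reason |
|---|---|---|
| A contraction, even with non-real or negative eigenvalues | ✓ | Its steps decay geometrically. |
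| $x\mapsto -x/(1+\lvert x\rvert)$ on $[-1,1]$ | ✓ | Its steps are $O(1/n)$, although non-zero orbits have infinite length. |
| A map with an orbit of period at least two | × | The steps of that orbit do not tend to zero. |
| $x\mapsto -x/\sqrt{1+x^2}$ on $[-1,1]$ | × | Non-zero orbits have steps of order $n^{-1/2}$, although $x^2$ strictly decreases. |

## 5 A fast readout for the adaptive score

Let $\boldsymbol\xi_1,\dots,\boldsymbol\xi_M$ be the patterns, and let the gate satisfy $1\ge c_1\ge\dots\ge c_d>0$. By the rearrangement inequality, the sorted score of Wang et al. (2026) on squared distances is

$$s_\mu(\mathbf x)=\max_{\mathbf g}\ -\sum_i g_i(\xi_{\mu i}-x_i)^2,$$

where $\mathbf g$ ranges over the permutations of $\mathbf c$ (Anonymous, 2027). Let $\mathbf g_\mu$ be a maximiser, chosen by any fixed rule, and let $\mathbf p=\mathrm{softmax}(\beta\mathbf s(\mathbf x))$.

Near a stored pattern, the contraction factor of the gradient readout of Anonymous (2027) tends to $1-c_d/c_1$ as $\beta\to\infty$. This is close to one for a steep gate. We instead rescale each coordinate, as in modal EM (Li et al., 2007):

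$$T(\mathbf x)_i=\frac{\sum_\mu p_\mu g_{\mu i}\,\xi_{\mu i}}{\sum_\mu p_\mu g_{\mu i}} .\tag{2}$$

> **Proposition 2: The preconditioned readout is fast and has a lift**
>
> Let $X$ be a bounded box that contains the patterns, and let $V=-\mathrm{lse}(\beta\mathbf s)$. The map (2) satisfies
> $$V(\mathbf x)-V(T\mathbf x)\ge\beta c_d\|T\mathbf x-\mathbf x\|^2,$$
> so it has a lift with $26d+144$ hidden neurons. If $s_\nu(\mathbf x)$ exceeds every other score by at least $m>0$, then
> $$\|T\mathbf x-\boldsymbol\xi_\nu\|_\infty\le\frac{(M-1)\exp(-\beta m)}{c_d}\,\max_\mu\|\boldsymbol\xi_\mu-\boldsymbol\xi_\nu\|_\infty .$$

Preconditioning therefore removes the slow contraction at low temperature and keeps a descent inequality. On the visible neurons the preconditioner depends on the state. Theorem 1 restores a constant metric without adding a single iteration.

## 6 Cost, scope and open questions

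The lift pays in neurons and in the form of its potential. Its orbits can be generated with three evaluations of $T$ per step and fixed functions that do not depend on $T$. The constants in the proof are large, and we have not optimised them.

The simplest potential in the proof is a supremum of affine functions. It describes a zero-temperature dot-product network with offsets and infinitely many patterns. Finitely many patterns at a positive temperature cannot suffice in general. Their energy is analytic and coercive, so their orbits have finite length (Absil et al., 2005), which excludes the second row of Table 1.

Our guarantees concern exact orbits from $(\mathbf x,\mathbf 0)$, and we do not prove robustness to noise in the hidden state. For a discontinuous $T$, the lift uses a particular selection from $\partial h$, as Definition 1 permits. Two questions remain open: the best constant between $d$ and $26d+144$, and which smooth maps have an infinitely differentiable lift.

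## A Proofs for Section 3

**Notation.** Let $\Omega=X\times\{0,1,2,\dots\}$. The successor of $\omega=(\mathbf x,n)$ is $\omega^+=(\mathbf x,n+1)$. For a pair $\omega,\omega'$ and a function $t$ on $\Omega$, we write $t$, $t'$ and $t^+$ for its values at $\omega$, $\omega'$ and $\omega^+$. We put $\Delta t=t'-t$ and $\Delta t^+=t(\omega'^+)-t(\omega^+)$. We identify $\mathbb C$ with $\mathbb R^2$ and use the real inner product.

### A.1 From a non-negative gap to an admissible map

The *gap* of $\mathbf z:\Omega\to\mathbb R^N$ and $f:\Omega\to\mathbb R$ is

$$B(\omega,\omega'):=\Delta f-\langle\mathbf z^+,\Delta\mathbf z\rangle .$$

Gaps add when we concatenate the vectors and add the functions.

> **Lemma 1: A non-negative gap gives an admissible map**
>
> Let $\mathbf z$ and $f$ be bounded. Suppose that $B\ge0$, and that $B=0$ implies $\Delta\mathbf z^+=\mathbf 0$.
>
> (i) There is an $\mathbf I$-admissible $F$ with $F(\mathbf z)=\mathbf z^+$ and $h(\mathbf z)=f$ on $\Omega$. Its potential $h$ is Lipschitz with constant $L_0=1+\sup\|\mathbf z\|$.
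>
> (ii) If $\Delta\mathbf z^+\to\mathbf 0$ along every sequence of pairs with $B\to0$, then $F$ can also be chosen continuous.
>
> (iii) If $\|\Delta\mathbf z^+\|^2\le2LB$ for all pairs, then $F$ can also be chosen $L$-Lipschitz.

*Proof.* *Part (i).* Following Rockafellar (1966), let $h(\mathbf y)=\sup_\omega\,[f+\langle\mathbf z^+,\mathbf y-\mathbf z\rangle]$. Since $B\ge0$, we have $h(\mathbf z)=f$ and $\mathbf z^+\in\partial h(\mathbf z)$. Moreover

$$B(\omega,\omega')+B(\omega',\omega)=\langle\Delta\mathbf z^+,\Delta\mathbf z\rangle. \tag{3}$$

So $\Delta\mathbf z=\mathbf 0$ forces $B=0$, and $F(\mathbf z):=\mathbf z^+$ is well defined. At all other points let $F$ be any subgradient of $h$.

*Part (ii).* By (3), $F$ is uniformly continuous on $\mathbf z(\Omega)$. It extends to the compact closure $Z$. On $Z\times Z$ the remainder $h(\mathbf y')-h(\mathbf y)-\langle F\mathbf y,\mathbf y'-\mathbf y\rangle$ is non-negative and vanishes only if $F\mathbf y=F\mathbf y'$. By (3) it is uniformly $o(\|\mathbf y'-\mathbf y\|)$. Azagra & Mudarra (2017) prove that, for a continuous $F$ on a compact $Z$, these three conditions give a convex $C^1$ function $h_1$ on $\mathbb R^N$ with $h_1=h$ and $\nabla h_1=F$ on $Z$.

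We take $\min_{\mathbf a}[h_1(\mathbf a)+L_0\|\mathbf y-\mathbf a\|]$ as the potential. It is convex and $L_0$-Lipschitz. It lies between $h$ and $h_1$, so it has the required values and subgradients on $Z$. Each of its subgradients equals $\nabla h_1$ at a minimiser, so it is $C^1$.

*Part (iii).* This is the interpolation condition of Taylor et al. (2017). Put $\tilde{\mathbf z}=\mathbf z-\mathbf z^+/L$ and $\tilde f=f-\|\mathbf z^+\|^2/(2L)$. Then

$$\Delta\tilde f-\langle\mathbf z^+,\Delta\tilde{\mathbf z}\rangle=B-\|\Delta\mathbf z^+\|^2/(2L)\ge0 .$$

The supremum in (i) gives a convex $L_0$-Lipschitz $\tilde h$ with value $\tilde f$ and subgradient $\mathbf z^+$ at $\tilde{\mathbf z}$. Its Moreau envelope $\min_{\mathbf a}[\tilde h(\mathbf a)+\frac L2\|\mathbf y-\mathbf a\|^2]$ is convex and $L_0$-Lipschitz, with an $L$-Lipschitz gradient. At $\mathbf y=\mathbf z$ the minimiser is $\tilde{\mathbf z}$, the value is $f$ and the gradient is $\mathbf z^+$. $\square$

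### A.2 A slowly varying speed

Replacing $F$ and $h$ by $rF(\cdot/r)$ and $r^2h(\cdot/r)$ rescales a lift. We may therefore assume that $X$ lies in the unit ball.

The construction takes two inputs. The first is a function $v:X\to[0,2]$ with $v(\mathbf x)\ge\|T\mathbf x-\mathbf x\|$ and $Q:=\sup_{\mathbf x}\sum_n v(\mathbf x_n)^2<\infty$. The second is a bounded function $e_*:X\to\mathbb R$. For Theorem 1 we take $v(\mathbf x)=\|T\mathbf x-\mathbf x\|$ and $e_*=0$.

Write $v_l=v(\mathbf x_l)$. For $\lambda\in(0,1)$ and $A\ge4$, let $\tau=(1+\lambda^2)/(1-\lambda^2)$. At $\omega=(\mathbf x,n)$ define

$$s=A\lambda^{2n}+\sum_{l<n}\lambda^{2(n-l)}v_l^2,\qquad g=\sum_{n\le l<2n}\lambda^{2(l-n)}v_l^2,\qquad w=s+g,\qquad u=\sqrt w,$$

$$e=\tau\Big(e_*(\mathbf x)+\sum_{l<n}v_l^2\Big)+\frac{\lambda^2g-s}{1-\lambda^2},\qquad \boldsymbol\sigma=\big(\mathbf x_n,\ \lambda^n\mathbf x_{2n},\ \lambda^n,\ \sqrt s\big)\in\mathbb R^{2d+2}.$$

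Here $u>0$ will be the speed of the clock, and $e$ counts the energy spent.

> **Lemma 2: The speed varies slowly and dominates the steps**
>
> For every $\eta\in(0,\frac12]$ there are $\lambda$ and $A$, depending only on $\eta$, such that
> $$\|\boldsymbol\sigma^+-\boldsymbol\sigma\|\le3u,\qquad|w^+-w|\le\eta w,\qquad|e^+-e-w|\le\eta w. \tag{4}$$
> The functions $\boldsymbol\sigma,u,e$ are bounded, and $w\to0$ along every orbit.

*Proof.* Let $\varrho=\lambda^{2n}(v_{2n}^2+\lambda^2v_{2n+1}^2)$, so that $0\le\varrho\le8w/A$. Direct substitution gives

$$s^+=\lambda^2(s+v_n^2),\qquad g^+=\lambda^{-2}(g-v_n^2+\varrho),\qquad e^+=e+w+\frac{\varrho}{1-\lambda^2}. \tag{5}$$

We have $w=A\lambda^{2n}+\sum_{l<2n}\lambda^{2|l-n|}v_l^2$. One step multiplies each term by $\lambda^{\pm2}$ and adds two terms with sum at most $8\lambda^{2n-2}$. Hence $\lambda^2w\le w^+\le\lambda^{-2}(1+8/A)w$. Taking $\lambda$ close to one and then $A$ large gives the last two bounds in (4).

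Next, $2\lambda^n\le u$ and $v_n\le u$, where the case $n=0$ uses $A\ge4$. The four parts of $\boldsymbol\sigma$ therefore move by at most $u$, $u$, $u$ and $2u$, which gives the first bound.

Finally, $w\le A+Q$, and the sum of $w$ along an orbit is at most $(A+2Q)/(1-\lambda^2)$. $\square$

The second bound in (4) also gives $|u^+-u|\le\eta u$.

### A.3 Labels, clock and registers

**A square-root scale.** The Grushin plane embeds bi-Lipschitzly in a Euclidean space (Seo, 2011), and in fact in $\mathbb R^3$ (Wu, 2015; Romney & Vellis, 2017). We combine this with the standard estimate of its distance (see Meyerson, 2011) and rescale. This gives an absolute constant $K\ge16$ and a map $\gamma:[0,\infty)\times\mathbb R\to\mathbb R^3$ with $\gamma(0,0)=\mathbf 0$ and

$$16\rho\le\|\gamma(a,t)-\gamma(a',t')\|\le K\rho,\qquad \rho=|a-a'|+\min\Big\{\sqrt{|t-t'|},\ \frac{|t-t'|}{a+a'}\Big\}. \tag{6}$$

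When $a=a'=0$, the minimum means its first entry.

**Constants.** We choose the following in order. All depend only on $d$.

1. Let $k_0=2d+11$. Take $\delta>0$ with $(8k_0+4)\delta^2\le1/40$, and let $\varepsilon=\delta/64$.
2. Take a multiple $P$ of $6$ with $P\ge2000K^2$ and $16K/\sqrt P\le\varepsilon/2$.
3. Let $\theta=2\pi/P$, $R^2=1/(\theta\sin\theta)$ and $\Lambda=16(P+R^2)/\delta$.
4. Take $\eta\in(0,\frac12]$ with $\Lambda\eta+4K\sqrt{P\eta}\le\varepsilon/2$, and apply Lemma 2. This choice implies $R^2\eta\le\delta^2/16$.

We also use two even cutoffs. The function $\chi$ is $1$ on $[0,\frac38]$, $0$ on $[\frac58,\infty)$ and linear in between. It is $4$-Lipschitz, and its integer translates sum to one. The function $\tilde\chi$ is $1$ on $[0,\frac34]$, $0$ on $[1,\infty)$ and linear in between.

**Labels.** For $i\in\mathbb Z$, let $o_i=e+(i-n)w$ be the counter extrapolated to time $i$. The two labels and the *slow block* are

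$$\boldsymbol\Gamma_b=\sum_{i\,\equiv\, bP/2\ (\mathrm{mod}\ P)}\chi\Big(\frac{n-i}P\Big)\,\gamma(\delta u,o_i)\quad(b=0,1),\qquad \boldsymbol\psi=(\varepsilon\boldsymbol\sigma,\ \Lambda u,\ \boldsymbol\Gamma_0,\ \boldsymbol\Gamma_1)\in\mathbb R^{2d+9}.$$

**Clock.** Let $q=Ru\exp(\mathrm i\theta n)\in\mathbb C$.

**Registers.** We attach one register to each of the following $k_0$ scalar functions $t$. Each has a coefficient $\kappa$ and an exponent $\nu$.

| $t$ | $\kappa$ | $\nu$ |
|---|---|---|
| a coordinate of $\boldsymbol\psi$ | $t^+-t$ | 1 |
| $u$ | $R^2\cos\theta\,(u^+-u)$ | 1 |
| $e$ | $-1$ | 2 |

For $j\in\mathbb Z$, let $\ell_j=\delta2^j$, $\alpha_j=\chi(\log_2u-j)$ and $\tilde\alpha_j=\tilde\chi(\log_2u-j)$. With $\mathbf e_0,\mathbf e_1$ the standard basis of $\mathbb C^2$, put

$$\mathbf b=\sum_j\tilde\alpha_j\,\ell_j\exp(\mathrm it/\ell_j^\nu)\,\mathbf e_{j\bmod2},\qquad \mathbf a=-\mathrm i\kappa\sum_j\alpha_j\,\ell_j^{\nu-1}\exp(\mathrm it/\ell_j^\nu)\,\mathbf e_{j\bmod2}.$$

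In each sum, at most one index of each parity contributes.

A register has three slots, each a copy of $\mathbb C^2$. At time $n\ge1$, slot $n\bmod3$ holds $\mathbf b(\mathbf x,n)$, slot $(n-1)\bmod3$ holds $\mathbf a(\mathbf x,n-1)$, and the third slot is zero. Let $\mathbf r\in\mathbb R^{12k_0}$ collect all the registers.

**The lifted state.** For $n\ge1$ we set

$$\mathbf z=(\boldsymbol\psi,q,\mathbf r)\in\mathbb R^{26d+143},\qquad f=\tfrac12\|\boldsymbol\psi\|^2+e+\tfrac12R^2w\cos\theta. \tag{7}$$

### A.4 The gap is non-negative

For a pair $\omega,\omega'$, let $W=w+w'$, and let $m\equiv n'-n\pmod P$ with $-P/2<m\le P/2$. We call the pair *aligned* if $m=0$ and $|\log_2(u'/u)|\le\frac18$. Define

$$\phi(t)=\min\Big\{\sqrt{|t|},\ \frac{|t|}{\delta(u+u')}\Big\}.$$

This function is increasing and concave in $|t|$, hence subadditive. For real $j$ and $t$ it satisfies

$$\phi(j\,\Delta w)\le|j|\,|\Delta u|/\delta,\qquad|t|\le\phi(t)^2+2\delta^2W. \tag{8}$$

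The second bound holds because $\phi(t)^2=|t|$ once $|t|\ge\delta^2(u+u')^2$. We also use $\Lambda|\Delta u|\le\|\Delta\boldsymbol\psi\|$ throughout.

> **Lemma 3: The labels move slowly and record the energy**
>
> (i) $\|\boldsymbol\psi^+-\boldsymbol\psi\|\le\delta u/16$.
>
> (ii) If $|m|\le P/8$, then $\phi(\Delta e-mw)\le\frac18\|\Delta\boldsymbol\psi\|$.
>
> (iii) For every pair, $\phi(\Delta e)^2\le\frac1{128}\|\Delta\boldsymbol\psi\|^2+\frac1{64}K^2PW$.

*Proof.* Write $\gamma_i=\gamma(\delta u,o_i)$ and $\bar\gamma=\gamma(\delta u,e)$, and let $\chi_i$ be the weight of $\gamma_i$ in its label. By (6),

$$\|\gamma_i-\bar\gamma\|\le K\sqrt P\,u\qquad\text{for }|i-n|\le P. \tag{9}$$

*Part (i).* The weights sum to one, so

$$\boldsymbol\Gamma_b^+-\boldsymbol\Gamma_b=\sum_i\chi_i^+(\gamma_i^+-\gamma_i)+\sum_i(\chi_i^+-\chi_i)(\gamma_i-\bar\gamma).$$

When $\chi_i^+\ne0$, we have $|i-n-1|<5P/8$, and (4) gives

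$$|o_i^+-o_i|=|(e^+-e-w)+(i-n-1)(w^+-w)|\le P\eta w .$$

By (6), the first sum has norm at most $2K\sqrt{P\eta}\,u$. The second has at most two non-zero terms, each of norm at most $(4/P)K\sqrt P\,u$ by (9). Adding the four parts of $\boldsymbol\psi$ gives

$$\|\boldsymbol\psi^+-\boldsymbol\psi\|\le\big(3\varepsilon+\Lambda\eta+4K\sqrt{P\eta}+16K/\sqrt P\big)u\le4\varepsilon u=\delta u/16 .$$

*Part (ii).* Take a multiple $i$ of $P/2$ with $|n-i|\le P/4$. The index $i'=i+n'-n-m$ is congruent to $i$ modulo $P$, and $|n'-i'|\le3P/8$. The corresponding label therefore equals $\gamma(\delta u,o)$ at $\omega$ and $\gamma(\delta u',o')$ at $\omega'$, where $o=o_i(\omega)$ and $o'=o_{i'}(\omega')$. We have

$$o'-o=\Delta e-mw+(i-n-m)\Delta w .$$

By (6) and (8), $\phi(\Delta e-mw)\le\frac1{16}\|\Delta\boldsymbol\psi\|+P|\Delta u|/\delta\le\frac18\|\Delta\boldsymbol\psi\|$.

*Part (iii).* By (6) and (9), $16\phi(\Delta e)\le\|\Delta\bar\gamma\|\le\|\Delta\boldsymbol\Gamma_0\|+K\sqrt P(u+u')$. Squaring gives the claim. $\square$

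> **Lemma 4: The gap of (7) controls the slow block**
>
> Let $n,n'\ge1$. An aligned pair has $B\ge\frac14\|\Delta\boldsymbol\psi\|^2$. Every other pair has $B\ge\frac14\|\Delta\boldsymbol\psi\|^2+\frac1{40}W$.

*Proof.* *Step 1: the registers.* For $\nu=1$, Lemma 3(i) and the choice of $\eta$ give $|\kappa|\le\delta u/16$. Every contributing index has $\ell_j\le2\delta u$. Hence each register has $\|\mathbf a\|^2\le4\delta^2w$ and $\|\mathbf b\|^2\le8\delta^2w$. Since $\eta\le\frac12$, both $\|\mathbf r\|^2$ and $\|\mathbf r^+\|^2$ are at most $16k_0\delta^2w$. So every pair satisfies

$$|\langle\mathbf r^+,\mathbf r'\rangle|\le8k_0\delta^2W. \tag{10}$$

Now let the pair be aligned. Then $n'\equiv n\pmod 3$. The only slot used by both $\mathbf r^+$ and $\mathbf r'$ is slot $n\bmod3$, where they hold $\mathbf a$ and $\mathbf b'$. If $\alpha_j\ne0$, then $\tilde\alpha_j'=1$. Summing over the registers gives

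$$-\langle\mathbf r^+,\mathbf r'\rangle=\sum_t\kappa\sum_j\alpha_j\,\ell_j^\nu\sin(\Delta t/\ell_j^\nu). \tag{11}$$

Taking $\omega'=\omega$ shows that $\langle\mathbf r^+,\mathbf r\rangle=0$. For every pair, therefore,

$$B=\tfrac12\|\Delta\boldsymbol\psi\|^2-\langle\boldsymbol\psi^+-\boldsymbol\psi,\Delta\boldsymbol\psi\rangle+B_q-\langle\mathbf r^+,\mathbf r'\rangle, \tag{12}$$

where the clock and the counter contribute

$$B_q=\Delta e+\tfrac12R^2\cos\theta\,\Delta w-R^2u^+\big(u'\cos((m-1)\theta)-u\cos\theta\big).$$

*Step 2: aligned pairs.* For $m=0$,

$$B_q=\Delta e+R^2\cos\theta\,\big(\tfrac12(\Delta u)^2-(u^+-u)\Delta u\big).$$

The first-order terms of (12) outside the registers thus add up to $-\sum_t\kappa\,\Delta t$. By (11),

$$B\ge\tfrac12\|\Delta\boldsymbol\psi\|^2-\sum_t|\kappa|\sum_j\alpha_j\big|\Delta t-\ell_j^\nu\sin(\Delta t/\ell_j^\nu)\big| .$$

We use $|y-\sin y|\le\min\{2|y|,y^2/2\}$. If $\alpha_j\ne0$, then $\ell_j\ge\delta\max\{u,u'\}/2$. A register with $\nu=1$ therefore costs at most $(\Delta t)^2/16$, and together these cost at most $\frac18\|\Delta\boldsymbol\psi\|^2$. The register of $e$ costs at most $8\phi(\Delta e)^2$, which is at most $\frac18\|\Delta\boldsymbol\psi\|^2$ by Lemma 3(ii). This proves the first claim.

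*Step 3: the margin of the clock.* For any pair, put

$$\Theta(m)=m+R^2\big(\cos\theta-\cos((m-1)\theta)\big)=\frac{\cot\theta}{\theta}(1-\cos m\theta)+\frac{m\theta-\sin m\theta}{\theta}.$$

We have $1-\cos y\ge2y^2/\pi^2$ for $|y|\le\pi$, and $\theta<1/100$. Hence

$$\Theta(m)\ge m^2\Big(\frac2{\pi^2}\,\theta\cot\theta-\frac\theta2\Big)\ge\frac{m^2}6 .$$

Expanding $B_q$ gives $B_q=\Delta e-mw+w\Theta(m)+\mathcal R$, with

$$\mathcal R=\tfrac12R^2\cos\theta\,\Delta w-R^2u^+\cos((m-1)\theta)\,\Delta u+R^2(u^+-u)u\big(\cos\theta-\cos((m-1)\theta)\big).$$

By Young's inequality,

$$|\mathcal R|\le2R^2(u+u')|\Delta u|+2R^2\eta w\le\delta^2W+4R^4\delta^{-2}(\Delta u)^2. \tag{13}$$

*Step 4: pairs that are not aligned.* We claim that these pairs satisfy

$$\Delta e-mw+w\Theta(m)\ge\big(\tfrac1{20}-2\delta^2\big)W-\tfrac1{64}\|\Delta\boldsymbol\psi\|^2-P^2(\Delta u)^2. \tag{14}$$

Note that $w\ge W/3-(\Delta u)^2$. For $|m|\le P/8$, Lemma 3(ii) and (8) give $|\Delta e-mw|\le\frac1{64}\|\Delta\boldsymbol\psi\|^2+2\delta^2W$. There are three cases.

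- If $m=0$, then $|\log_2(u'/u)|>\frac18$, so $|\Delta u|\ge\max\{u,u'\}/13$. Hence $W/20\le P^2(\Delta u)^2$, and (14) follows.
- If $1\le|m|\le P/8$, then $w\Theta(m)\ge W/18-(\Delta u)^2$, and (14) follows.
- If $|m|>P/8$, then $w\Theta(m)\ge P^2W/1152-P^2(\Delta u)^2$. Lemma 3(iii) and (8) give $|\Delta e-mw|\le\frac1{128}\|\Delta\boldsymbol\psi\|^2+2\delta^2W+K^2PW$. Since $P\ge2000K^2$, (14) follows.

By Lemma 3(i), the first two terms of (12) add up to at least $\frac38\|\Delta\boldsymbol\psi\|^2-\delta^2W$. Combining this with (10), (13) and (14) gives

$$B\ge\big(\tfrac38-\tfrac1{64}\big)\|\Delta\boldsymbol\psi\|^2+\big(\tfrac1{20}-(8k_0+4)\delta^2\big)W-\big(P^2+4R^4\delta^{-2}\big)(\Delta u)^2 .$$

The choice of $\Lambda$ bounds the last term by $\frac1{16}\|\Delta\boldsymbol\psi\|^2$. The choice of $\delta$ then gives the second claim. $\square$

### A.5 The gap controls the next state

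In this subsection $C$ denotes constants that do not depend on the pair. Let

$$D=\|\Delta\boldsymbol\sigma\|+|\Delta u|+\phi(\Delta e),$$

and let $D^+$ and $\phi^+$ be the same objects for the pair of successors.

> **Lemma 5: Nearby states have nearby successors**
>
> (i) If $n,n'\ge1$ and the pair is not aligned, then $\|\Delta\mathbf z^+\|^2\le CB$.
>
> (ii) If the pair is aligned, then $\|\Delta\mathbf z^+\|\le C(D+D^+)$. If also $n,n'\ge1$, then $D^2\le CB$.
>
> (iii) $D=0$ implies $D^+=0$. If $T$ and $v$ are uniformly continuous, then $D\to0$ implies $D^+\to0$. If they are Lipschitz, then $D^+\le CD$.

*Proof.* *Part (i).* Lemma 3(i) and the bounds on $q$ and $\mathbf r$ give $\|\Delta\mathbf z^+\|\le\|\Delta\boldsymbol\psi\|+C(u+u')$. Now apply Lemma 4.

*Part (ii).* Lemma 3(ii) gives $D\le C\|\Delta\boldsymbol\psi\|$, so Lemma 4 gives the second claim.

For the first claim, the two states have the same phase, and so do their successors. The four speeds are within a bounded factor of one another. Corresponding terms of the labels have equal weights, so (6) and (8) give $\|\Delta\boldsymbol\psi\|\le CD$ and $\|\Delta\boldsymbol\psi^+\|\le CD^+$. Hence $|\Delta\kappa|\le C(D+D^+)$ for every register. Also $|\Delta q^+|=R|\Delta u^+|$.

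The vector $\mathbf a$ has boundedly many terms at $\omega$ and $\omega'$. Each has amplitude at most $Cu$, and its $\ell_j$ is comparable to $u$. Between $\omega$ and $\omega'$, its cutoff changes by at most $C|\Delta u|/u$. Its exponential changes by at most $C|\Delta t|/u$ if $\nu=1$. If $\nu=2$, it changes by at most

$$\min\{2,\ |\Delta e|/\ell_j^2\}\le C\phi(\Delta e)/u .$$

So $\|\Delta\mathbf a\|\le C(D+D^+)$. The same argument gives $\|\Delta\mathbf b^+\|\le CD^+$. These vectors make up $\mathbf r^+$.

*Part (iii).* Consider $\mathbf x_{n+1}$, $\lambda^n\mathbf x_{2n+2}$, $v_n$, $\lambda^nv_{2n}$ and $\lambda^nv_{2n+1}$. Each is a function of $\boldsymbol\sigma$. Each is Lipschitz, or uniformly continuous, when $T$ and $v$ are. Indeed, for a bounded function $H$ on $X$, the map $(a,a\mathbf y)\mapsto aH(\mathbf y)$ with $0<a\le1$ inherits either property from $H$, because $a\|\mathbf y-\mathbf y'\|\le\|a\mathbf y-a'\mathbf y'\|+|a-a'|$.

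Let $\hat D$ be $D$ plus the norms of the differences of these five quantities. It suffices to show that $D^+\le C\hat D$.

By (5), $\|\Delta\boldsymbol\sigma^+\|\le C\hat D$. Also by (5), $w^+$ and $e^+-e$ are fixed linear combinations of the squares of $u$, $\sqrt s$, $v_n$, $\lambda^nv_{2n}$ and $\lambda^nv_{2n+1}$. All of these lie in $[0,u]$. Hence

$$|\Delta w^+|+|\Delta e^+-\Delta e|\le C(u+u')\hat D .$$

Since $u^++u'^+\ge(u+u')/2$, we get $|\Delta u^+|\le C\hat D$ and $\phi^+(\Delta e^+)\le2\phi(\Delta e^+)\le C\hat D$. $\square$

### A.6 Proof of Theorem 1

*Step 1: the easy implications.* Given (a), the function $V(\mathbf x)=\sum_n\|\mathbf x_{n+1}-\mathbf x_n\|^2$ satisfies (b). Summing (b) along an orbit gives (a). Clearly (d) implies (c). Given (c), summing (1) gives

$$\tfrac12\lambda_{\min}(G)\sum_n\|\mathbf x_{n+1}-\mathbf x_n\|^2\le E(\mathbf x,\mathbf 0)-\inf E .$$

A finite convex function is continuous, so the right side is bounded on $X$. This gives (a). It remains to derive (d) from (a).

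*Step 2: the start.* For $n\ge1$, take $\mathbf z/\varepsilon$ and $f/\varepsilon^2$ from (7). The first $d$ coordinates are then $\mathbf x_n$, and the gap is multiplied by $\varepsilon^{-2}$. For $n=0$, take the vector $(\mathbf x,\mathbf 0)$ and the value $\frac12\|\mathbf x\|^2$. We append a vector $\mathbf y\in\mathbb R^d$ and a scalar $\zeta$, and we add a term to $f$. Here $H$ is a large constant.

| Time | $\mathbf y$ | $\zeta$ | Added to $f$ |
|---|---|---|---|
| $n=0$ | $\mathbf x$ | $0$ | $0$ |
| $n=1$ | $\mathbf x-\mathbf x_1$ | $H$ | $\frac32H^2$ |
| $n\ge2$ | $\mathbf 0$ | $2H$ | $\frac72H^2$ |

The total dimension is $27d+144$. There are three kinds of pairs.

- If $n,n'\ge1$, then $\mathbf y^+=\mathbf 0$ and $\zeta^+=2H$ at both states. The additions contribute zero to the gap and to $\Delta\mathbf z^+$.
- If $n=n'=0$, the gap is $\frac12\|\mathbf x'\|^2-\frac12\|\mathbf x\|^2-\langle\mathbf x_1+(\mathbf x-\mathbf x_1),\Delta\mathbf x\rangle=\frac12\|\Delta\mathbf x\|^2$. The pair is aligned because $u=u'=\sqrt A$, and $D\le C(\|\Delta\mathbf x\|+|\Delta e_*|)$. Also $\|\Delta\mathbf y^+\|\le D+D^+$.
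- If exactly one time is zero, $\zeta$ and the added term contribute at least $\frac12H^2$. The rest of the gap is bounded independently of $H$. We choose $H$ so that the total is at least $1$.

*Step 3: the map.* Step 2 and Lemmas 4 and 5 verify the hypotheses of Lemma 1(i). They verify those of (ii) when $T$ is uniformly continuous, and those of (iii) when $T$ is Lipschitz. We obtain an $\mathbf I$-admissible $F_0$ that moves each lifted state to its successor. Its potential $h_0$ is Lipschitz, so its energy is coercive and bounded below.

*Step 4: zero initial hidden state.* Let $S$ be the linear map that adds the first $d$ coordinates to the block $\mathbf y$ and leaves the other coordinates unchanged. Then $S(\mathbf x,\mathbf 0)$ is the lifted state at time zero. Put

$$F=S^{-1}F_0S,\qquad h=h_0\circ S,\qquad G=S^\top S .$$

We have $GF(\mathbf z)=S^\top F_0(S\mathbf z)\in\partial h(\mathbf z)$, and $S$ preserves the visible coordinates. So $F$ is a lift with $26d+144$ hidden neurons. The eigenvalues of $G$ are $1$ and $(3\pm\sqrt5)/2$, so its condition number is below $7$.

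*Step 5: the range of the energy.* We have $w\le A+Q$ and $|e|\le C_d(1+Q)$. With (6), this lets us choose $H$ so that $H^2$, $\|\mathbf z\|^2$ and $|f|$ are all at most $C_d(1+Q)$. The Lipschitz bound of Lemma 1 gives $\inf E\ge-C_d(1+Q)$, after enlarging $C_d$. Undoing the rescaling of Appendix A.2 gives the stated bound. $\square$

### A.7 Proof of Theorem 2

Rescale so that $X$ lies in the unit ball and $\sup V-\inf V\le4$. Run the same construction with $v=\sqrt{V-V\circ T}$ and $e_*=-V$. Steps 2 to 4 above give a lift. It can be chosen continuous when $T$ and $V$ are uniformly continuous, because $v$ and $e_*$ then are too.

The sum in the definition of $e$ now telescopes:

$$e=-\tau V(\mathbf x_n)+\frac{\lambda^2g-s}{1-\lambda^2}.$$

Along every orbit $w\to0$. Hence $e+\tau V(\mathbf x_n)$, $q$, $\mathbf r$ and $\boldsymbol\sigma-(\mathbf x_n,\mathbf 0)$ tend to zero. By (6) and (9), so does $\boldsymbol\Gamma_b-\gamma(0,-\tau V(\mathbf x_n))$. For $n\ge2$ we have $\zeta=2H$, and the block $\mathbf y$ equals $-\mathbf x_n$ after the change of coordinates. These expressions define $\Phi$.

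For $n\ge2$ the energy is

$$E(\mathbf z_n)=\varepsilon^{-2}\big(\tfrac12|q|^2+\tfrac12\|\mathbf r\|^2-\tfrac12R^2w\cos\theta-e\big)-\tfrac32H^2 .$$

We absorb the last constant into $h$ and take $\tau_d=\tau/\varepsilon^2$. If $\mathbf x_n\to\mathbf x^*\in X$ and $V$ is continuous, then $\mathbf z_n\to(\mathbf x^*,\Phi(\mathbf x^*,V(\mathbf x^*)))$. The limit of an orbit of a continuous $F$ is a fixed point, and continuity of $E$ gives its energy. $\square$

## B Proofs for Sections 4 and 5

### B.1 Proof of Corollary 1

In each case, a multiple of the energy satisfies Theorem 1(b). Case (i) is immediate.

In case (ii), $T\mathbf x$ minimises $\Psi-\langle\mathbf g,\cdot\rangle$ for some $\mathbf g\in\partial h(\mathbf x)$. If $\Psi$ is $\alpha$-strongly convex, then

$$\Psi(\mathbf x)-\Psi(T\mathbf x)\ge\langle\mathbf g,\mathbf x-T\mathbf x\rangle+\tfrac\alpha2\|T\mathbf x-\mathbf x\|^2\ge h(\mathbf x)-h(T\mathbf x)+\tfrac\alpha2\|T\mathbf x-\mathbf x\|^2 .$$

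In case (iii), let $h=\beta^{-1}\mathrm{lse}(\beta\boldsymbol\Xi^\top\cdot)$ and $\mathbf g=\nabla h(\mathbf x)=\boldsymbol\Xi\mathbf p$. On the sphere,

$$h(T\mathbf x)-h(\mathbf x)\ge\langle\mathbf g,T\mathbf x-\mathbf x\rangle=\tfrac12\|\mathbf g\|\,\|T\mathbf x-\mathbf x\|^2 .$$

The norm $\|\mathbf g\|$ is at least the distance from the origin to the convex hull of the patterns. $\square$

### B.2 Proof of Corollary 2

*Step 1: near a fixed point.* Let $J$ be the Jacobian at a fixed point $\mathbf x^*$. Split $\mathbf y=\mathbf y_s+\mathbf y_u$ along its stable and unstable subspaces. The quadratic form

$$N(\mathbf y)=\sum_{j\ge0}\|J^j\mathbf y_s\|^2-\sum_{j\ge1}\|J^{-j}\mathbf y_u\|^2$$

satisfies $N(\mathbf y)-N(J\mathbf y)=\|\mathbf y_s\|^2+\|\mathbf y_u\|^2\ge\frac12\|\mathbf y\|^2$. On a small open ball about $\mathbf x^*$, therefore,

$$N(\mathbf x-\mathbf x^*)-N(T\mathbf x-\mathbf x^*)\ge\tfrac14\|\mathbf x-\mathbf x^*\|^2\ge\alpha\|T\mathbf x-\mathbf x\|^2$$

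for some $\alpha>0$. So $\mathbf x^*$ is isolated. By telescoping, an uninterrupted stay in the ball contributes a bounded amount to the sum of squared steps.

*Step 2: away from the fixed points.* By compactness there are finitely many fixed points. Shrink their balls so that they are disjoint and no step leads from one to another. On the compact remainder of $X$, the drop $V-V\circ T$ has a positive minimum. An orbit therefore spends a uniformly bounded number of steps there, and it makes a uniformly bounded number of stays in the balls. Hence $Q(T)<\infty$.

A map that is $C^1$ near a compact set is Lipschitz on it, so Theorem 1 gives a Lipschitz lift. $\square$

### B.3 Proof of Proposition 2

Each coordinate of $\mathbf y=T\mathbf x$ is an average of the same coordinate of the patterns, so $T(X)\subset X$. Let $\bar g_i=\sum_\mu p_\mu g_{\mu i}\ge c_d$. Then

$$\begin{aligned}V(\mathbf x)-V(\mathbf y)&\overset{(a)}\ge\beta\sum_\mu p_\mu\big(s_\mu(\mathbf y)-s_\mu(\mathbf x)\big)\\&\overset{(b)}\ge\beta\sum_{\mu,i}p_\mu g_{\mu i}\big((\xi_{\mu i}-x_i)^2-(\xi_{\mu i}-y_i)^2\big)\overset{(c)}=\beta\sum_i\bar g_i(y_i-x_i)^2 .\end{aligned}$$

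Here (a) is convexity of lse. Step (b) holds because $\mathbf g_\mu$ is optimal at $\mathbf x$ and feasible at $\mathbf y$. Step (c) holds because $y_i$ is the weighted mean. The function $V$ is continuous on $\mathbb R^d$ and hence bounded on $X$, so Theorem 1 applies.

Finally, $|y_i-\xi_{\nu i}|\le c_d^{-1}\sum_{\mu\ne\nu}p_\mu|\xi_{\mu i}-\xi_{\nu i}|$, and $p_\mu\le\exp(-\beta m)$ for $\mu\ne\nu$. $\square$

## C Related work

**Symmetric simulation of asymmetric networks.** The idea of paying for asymmetric dynamics with a clock comes from Orponen (1996). Šíma et al. (2000) reduce the overhead for convergent binary networks to linear size, and they treat analog networks by adding an external oscillator. Šíma & Orponen (2003) simulate convergent networks of $n$ binary neurons with $18n+7$ units in continuous time. These works use specific neuron models, which are more restrictive than Definition 1. Theorem 1 instead covers arbitrary maps on a bounded continuum, with no external drive and no bound on the running time, and its condition is necessary as well as sufficient.

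**Embedding theorems.** Tao (2017) characterises the non-singular flows on compact manifolds that embed in the dynamics of a potential well, using Nash's embedding theorem. Theorem 1 is a dissipative, discrete-time statement of the same kind. In discrete time the convexity constraint couples all pairs of states, which is what Lemma 4 handles. Our registers are modelled on the small, rapidly turning corrections of Nash (1954). Storing energy along a fractal curve goes back to the example of Whitney (1935). The interpolation results in Lemma 1 and the embedding (6) are due to the authors cited there.

**Admissibility without hidden neurons.** Anonymous (2027) introduce Definition 1 and show how the score and the readout constrain it. Their negative results correspond to $k=0$. Theorem 1 shows that once $k\ge26d+144$, and with the energy bounded below, the only remaining obstruction on a bounded set is $Q(T)=\infty$.
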